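# Optimal Learning with a Kernelized Dictionary Can Require the Projection Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel ridge regression, kernel gradient methods, the kernelized Lasso and the kernelized elastic net all return a combination of kernel sections centered at the $m$ sample points. Their analysis often projects this output onto the range of the labels. We show that the projection can change the optimal learning rate.

Consider bounded labels, arbitrary marginal distributions, and an approximation error of order $\lambda^\beta$ with $0<\beta\le1$. Take any universal radial positive definite kernel on $\mathbb R^d$ with $d\ge3$, or any strictly positive definite $C^2$ kernel on a cube. We construct noise-free problems on which, with probability at least one half, every function spanned by the dictionary has squared error at least of order $m^{-\beta}$. For Matérn kernels of Sobolev order $s>\max\{d/2,3/2\}$ and $p=d/s$, we deduce that the minimax expected error of dictionary estimators is exactly of order $m^{-\min\{\beta,\,2\beta/(2\beta+p)\}}$. The projected kernelized elastic net attains the unrestricted minimax rate $m^{-2\beta/(2\beta+p)}$. For a Gaussian kernel of fixed width and Hölder regression functions, the best worst-case rate over all marginals is logarithmic without the projection and is the classical polynomial rate with it.

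**Keywords:** kernelized dictionary, projection operator, elastic net regularization, hard learning regime, minimax rates, lower bounds

## 1. Introduction and Motivation

Most kernel algorithms search the span of the kernel sections at the observed inputs. For kernel ridge regression this follows from the representer theorem, and for coefficient-based schemes it is part of the definition. Following Wu and Zhou (2008), much work has bounded the error caused by this sample-dependent hypothesis space. In this paper we ask how much of that error is unavoidable.

We first fix the setting. Let $\mathcal X=[-1,1]^d$, and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a distribution $\rho$ on $\mathcal X\times[-1,1]$. Write $\rho_{\mathcal X}$ for its marginal, $f_\rho$ for its regression function, and $\|\cdot\|_\rho$ for the norm of $L^2(\rho_{\mathcal X})$. Let $\mathcal K$ be a Mercer kernel with $|\mathcal K|\le1$, with sections $\mathcal K_x=\mathcal K(x,\cdot)$ and reproducing kernel Hilbert space $\mathcal H_{\mathcal K}$. The kernelized dictionary spans
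$$\mathcal H_{\mathcal K,\mathbf z}=\operatorname{span}\{\mathcal K_{x_1},\dots,\mathcal K_{x_m}\}.$$
A *dictionary estimator* is any rule, possibly randomized, whose output lies in $\mathcal H_{\mathcal K,\mathbf z}$. One example is the kernelized elastic net (KENReg) of Feng et al. (2016). In the normalization of their error analysis, it returns $f_{\mathbf z}=\sum_i\alpha_{\mathbf z,i}\mathcal K_{x_i}$, where
$$\boldsymbol\alpha_{\mathbf z}=\arg\min_{\boldsymbol\alpha\in\mathbb R^m}\ \frac1m\|\mathbf y-\mathbf K\boldsymbol\alpha\|_2^2+\lambda_1\|\boldsymbol\alpha\|_1+\lambda_2\|\boldsymbol\alpha\|_2^2 \tag{1}$$
and $\mathbf K$ is the kernel matrix.

As in that paper, we measure the difficulty of a problem by its approximation error
$$\mathcal A(\lambda)=\inf_{f\in\mathcal H_{\mathcal K}}\big\{\|f-f_\rho\|_\rho^2+\lambda\|f\|_{\mathcal K}^2\big\}.$$
For $0<\beta\le1$, let $\mathcal P_\beta$ be the set of all $\rho$ with $\mathcal A(\lambda)\le\lambda^\beta$ for every $\lambda>0$. The capacity of $\mathcal H_{\mathcal K}$ is described by a covering exponent $p\in(0,2)$, and the benchmark rate is $m^{-2\beta/(2\beta+p)}$.

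Two features of the bounds of Feng et al. (2016) motivate this study. First, they concern the projected function $\bar f_{\mathbf z}$, where
$$\bar f=\max\{-1,\min\{1,f\}\}.$$
The projection is introduced there partly to simplify the analysis, but $\bar f_{\mathbf z}$ is in general no longer a dictionary function. Second, the bounds are never better than $m^{-\beta}$.

The same ceiling appears in the distribution-free bounds for kernel ridge regression, spectral algorithms and stochastic gradient descent (Steinwart et al., 2009; Pillaud-Vivien et al., 2018; Lin et al., 2020; Fischer and Steinwart, 2020). It is slower than the benchmark exactly when $\beta+p/2<1$, which is called the *hard learning regime*. To our knowledge, it has remained open whether the unprojected algorithms are really suboptimal in this regime.

We show that they are, and that the cause is the hypothesis space itself. For the kernels of Assumption 2, which include all universal radial positive definite kernels on $\mathbb R^d$ with $d\ge3$, the space $\mathcal H_{\mathcal K,\mathbf z}$ may contain no function with error below order $m^{-\beta}$. No penalty, stopping rule or parameter choice can then help, even with full knowledge of $\rho$. The projection removes this obstruction.

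Section 2 presents the lower bounds. Section 3 gives matching upper bounds in expectation, and treats the Gaussian kernel and problems with an embedding condition. Section 4 compares the results with earlier work, and Section 5 concludes. The longer proofs are in the appendices. The constants in $\lesssim$ and $\asymp$ may depend on the kernel, the dimension and the exponents, but not on sample sizes, $\lambda$, $\delta$ or $\rho$.

## 2. An Approximation Barrier for the Kernelized Dictionary

### 2.1 The Dictionary Error

The error of every dictionary estimator is at least
$$\Delta_m=\inf_{f\in\mathcal H_{\mathcal K,\mathbf z}}\|f-f_\rho\|_\rho^2 .$$
We bound this quantity by duality. For a finite signed measure $\mu$, write $\mathcal K\mu=\int\mathcal K_x\,d\mu(x)$.

**Lemma 1** *Let $d\mu=h\,d\rho_{\mathcal X}$ with $0\ne h\in L^2(\rho_{\mathcal X})$. If $\mathcal K\mu$ vanishes at $x_1,\dots,x_m$, then*
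$$\Delta_m\ge\Big(\int f_\rho\,d\mu\Big)^2\Big/\|h\|_\rho^2 .$$

**Proof** For $f=\sum_i\alpha_i\mathcal K_{x_i}$ we have $\int f\,d\mu=\sum_i\alpha_i\mathcal K\mu(x_i)=0$. Hence $|\int f_\rho\,d\mu|=|\int(f_\rho-f)\,d\mu|\le\|f-f_\rho\|_\rho\|h\|_\rho$. ■

### 2.2 Lower Bounds for a Given Kernel

Recall that $\mathcal K$ is *universal* if $\mathcal H_{\mathcal K}$ is dense in $C(\mathcal X)$.

**Assumption 2** *One of the following conditions holds.*

*(R) The kernel is universal and $\mathcal K(x,x')=\int\cos\langle\xi,x-x'\rangle\,d\nu(\xi)$, where $\nu$ is a finite, orthogonally invariant measure on $\mathbb R^d$ with $\int(1+|\xi|)^{3-d}d\nu(\xi)<\infty$.*

*(S) The kernel is strictly positive definite and belongs to $C^2(\mathcal X\times\mathcal X)$.*

For $d\ge3$ the moment condition is automatic. By Bochner's theorem, (R) then covers every universal radial positive definite kernel on $\mathbb R^d$, however rough. The Matérn kernel of Sobolev order $s>d/2$ has spectral density proportional to $(1+|\xi|^2)^{-s}$, so it satisfies (R) exactly when $s>3/2$.

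**Theorem 3** *Let Assumption 2 hold and let $0<\beta\le1$.*

*(a) There is $c>0$, depending only on $\mathcal K$, with the following property. For every $m\ge1$ and $0<\delta<1$, there is a noise-free $\rho\in\mathcal P_\beta$ such that, with confidence $1-\delta$,*
$$\Delta_m\ge c\,(\delta/m)^\beta .$$

*(b) For every positive sequence $\eta_m\to0$, there is a single noise-free $\rho\in\mathcal P_\beta$ such that, almost surely, $\Delta_m\ge\eta_m m^{-\beta}$ for infinitely many $m$.*

The proof is in Appendix B. We make three remarks.

- The theorem places no restriction on the coefficients. It applies to KENReg, the kernelized Lasso, kernel ridge regression, spectral algorithms, and gradient methods started at zero, with arbitrary tuning.
- Low capacity does not help. Under (S), the marginal in part (a) has only three atoms.
- The marginals we construct are singular. For functions whose coefficients satisfy a bound $\|\boldsymbol\alpha\|_1\le B$ fixed in advance, part (a) also holds with a smooth marginal density, as shown after its proof. KENReg satisfies this bound with $B=1/\lambda_1$.

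## 3. Generalization Bounds with and without Projection

### 3.1 Upper Bounds and Exact Rates

Let $L_{\mathcal K}$ be the integral operator of $\mathcal K$ on $L^2(\rho_{\mathcal X})$, and let $\mathcal N(\lambda)=\operatorname{tr}L_{\mathcal K}(L_{\mathcal K}+\lambda)^{-1}$. Denote the kernel ridge estimator by
$$g_{\mathbf z,\lambda}=\arg\min_{f\in\mathcal H_{\mathcal K}}\ \frac1m\sum_{i=1}^m(y_i-f(x_i))^2+\lambda\|f\|_{\mathcal K}^2 .$$
The following estimates come from known leave-one-out arguments, credited in Section 4. They hold for any measurable positive semidefinite kernel with $|\mathcal K|\le1$ and separable $\mathcal H_{\mathcal K}$.

**Proposition 4** *For every $\lambda>0$,*
$$\mathbb E\|\bar g_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le\mathcal A(\lambda)+8\,\mathcal N(\lambda)/m. \tag{2}$$
*If $\lambda\ge1/m$ and $\operatorname{Var}(y\mid x)\le V$ almost surely, then*
$$\mathbb E\|g_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le4\mathcal A(\lambda)+6V\mathcal N(\lambda)/m. \tag{3}$$

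The restriction $\lambda\ge1/m$ in (3) produces the ceiling $m^{-\beta}$, and Theorem 3 shows that it cannot be dropped. For KENReg we use the capacity condition of Feng et al. (2016). The covering number is defined in Appendix A.

**Assumption 5** *For some $0<p<2$, the unit ball $B_1$ of $\mathcal H_{\mathcal K}$ satisfies $\log\mathcal N_2(B_1,\epsilon)\lesssim\epsilon^{-p}$ for all $\epsilon>0$.*

**Theorem 6** *Let Assumption 5 hold and let $\rho\in\mathcal P_\beta$ with $0<\beta\le1$. Put $\lambda=m^{-2/(2\beta+p)}$, and take $\lambda_2=m\lambda^2$ and $0\le\lambda_1\le\lambda^{1+\beta/2}$ in (1). Then*
$$\mathbb E\|\bar f_{\mathbf z}-f_\rho\|_\rho^2\lesssim m^{-2\beta/(2\beta+p)} .$$

The *minimax error* of a family of estimators over a class of distributions is the infimum, within the family, of the worst-case expected squared error.

**Corollary 7** *Let $\mathcal K$ be a Matérn kernel of Sobolev order $s>\max\{d/2,3/2\}$, let $p=d/s$, and let $0<\beta\le1$. The following statements hold over $\mathcal P_\beta$.*

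*(a) Dictionary estimators have minimax error $\asymp m^{-\min\{\beta,\,2\beta/(2\beta+p)\}}$.*

*(b) Projected dictionary estimators and arbitrary estimators both have minimax error $\asymp m^{-2\beta/(2\beta+p)}$.*

*(c) Suppose that an estimator also receives $M\ge1$ independent unlabeled points and must lie in the span of the sections at those points. The minimax error is then $\asymp m^{-2\beta/(2\beta+p)}+M^{-\beta}$.*

For these kernels, the projection is therefore necessary for the optimal rate exactly in the hard regime. Replacing it by additional random centers takes order $m^{2/(2\beta+p)}$ of them, which is polynomially more than $m$ in that regime.

### 3.2 The Gaussian Kernel and Hölder Regression Functions

The gap also appears for classical smoothness classes, where it can be much wider. For $\gamma>0$, let $\mathcal G_\gamma$ consist of all $\rho$ whose regression function has a version in the unit ball of the Hölder space $C^\gamma(\mathcal X)$. The marginal is arbitrary.

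**Theorem 8** *Let $\mathcal K(x,x')=\exp(-|x-x'|^2/(2\tau^2))$ with $\tau>0$ fixed, and let $m\ge16$.*

*(a) There is a noise-free $\rho\in\mathcal G_\gamma$ for which $\Delta_m\gtrsim(\log m)^{-2\gamma}$ with probability at least $1/2$.*

*(b) For a suitable $\lambda$, $\ \sup_{\rho\in\mathcal G_\gamma}\mathbb E\|g_{\mathbf z,\lambda}-f_\rho\|_\rho^2\lesssim(\log\log m/\log m)^{2\gamma}$.*

*(c) For a suitable $\lambda$, $\ \sup_{\rho\in\mathcal G_\gamma}\mathbb E\|\bar g_{\mathbf z,\lambda}-f_\rho\|_\rho^2\lesssim m^{-2\gamma/(2\gamma+d)}$.*

Here the projection reduces the worst-case sample size needed for error $\epsilon$ from at least $\exp(c\,\epsilon^{-1/(2\gamma)})$ to a polynomial in $1/\epsilon$. Table 1 summarizes the rates.

**Table 1:** Minimax errors under the assumptions of Corollary 7 and Theorem 8

| Estimators | Matérn kernel, class $\mathcal P_\beta$ | Fixed Gaussian kernel, class $\mathcal G_\gamma$ |
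|---|---|---|
| Dictionary | $m^{-\min\{\beta,\,2\beta/(2\beta+p)\}}$ | $(\log m)^{-2\gamma+o(1)}$ |
| Projected dictionary | $m^{-2\beta/(2\beta+p)}$ | $m^{-2\gamma/(2\gamma+d)}$ |
| Arbitrary | $m^{-2\beta/(2\beta+p)}$ | $m^{-2\gamma/(2\gamma+d)}$ |

### 3.3 Problems with an Embedding Condition

Let $(\omega_j,e_j)$ be the normalized eigenpairs of $L_{\mathcal K}$. Fischer and Steinwart (2020) assume that
$$\operatorname*{ess\,sup}_x\sum_j\omega_j^\theta e_j(x)^2<\infty \tag{4}$$
for some $0<\theta\le1$. When $\beta+p/2\le\theta$, they obtain the rate $m^{-\beta/\theta}$ for kernel ridge regression, up to logarithms. Under these conditions no dictionary estimator improves the exponent in general.

**Theorem 9** *Let $0<\beta<\theta\le1$. On a countable input space, there are a positive semidefinite kernel bounded by one and a noise-free distribution with labels in $\{0,1\}$ with the following properties. The eigenvalues decay geometrically, condition (4) holds, and $\mathcal A(\lambda)\lesssim\lambda^\beta$. For all $m\ge2$ and $0<\delta<1$,*
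$$\Delta_m\gtrsim(\delta/m)^{\beta/\theta}$$
*with confidence $1-\delta$, whereas $\mathbb E\|\bar g_{\mathbf z,\lambda}-f_\rho\|_\rho^2\lesssim(\log m)/m$ for $\lambda=m^{-1/\beta}$.*

### 3.4 Comments on the Analysis

For radial kernels, the proof of Theorem 3 puts almost all the mass on two nearby concentric spheres. A third sphere receives mass of order $1/m$ and is usually not sampled. The regression function differs by about $m^{-\beta/2}$ between the first two spheres and vanishes on the third.

Any dictionary function that reproduces this difference takes a value of order $m^{(1-\beta)/2}$ on the third sphere. Fitting the difference and ignoring it therefore both cost about $m^{-\beta}$. After projection, the third sphere contributes only $O(1/m)$.

Some condition like Assumption 2 is needed. For $d=1$ and $\mathcal K(x,x')=e^{-|x-x'|}$, the squared norm on the real line is $\frac12\int(f^2+f'^2)$. Projection increases neither this norm nor the empirical risk, so uniqueness of the minimizer gives $g_{\mathbf z,\lambda}=\bar g_{\mathbf z,\lambda}$. We do not determine the dictionary rate for Matérn kernels with $1<s\le3/2$, which occur only when $d\le2$.

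## 4. Comparisons with Related Studies

- **Kernelized elastic net.** The exponent given by Corollary 7 of Feng et al. (2016) is at most $\min\{\beta,\beta/(\beta+p+\beta p)\}$. Under the same assumptions, Theorem 6 raises it to $2\beta/(2\beta+p)$. Their bounds depend logarithmically on the confidence level, while ours holds in expectation.

- **The hard regime.** Steinwart et al. (2009), Pillaud-Vivien et al. (2018), Fischer and Steinwart (2020) and Zhang et al. (2024) enlarge the range of optimality through embedding conditions. Jun et al. (2019) reach the benchmark rate in the hard regime with a truncated and randomized ridge estimator, so the attainability of that rate is known. Our contribution is the converse. The truncation cannot be replaced by any choice of dictionary coefficients.

- **Leave-one-out analysis.** Proposition 4 adapts the arguments of Zhang (2003) and Mourtada and Rosasco (2022) for ridge regression, and those of Forster and Warmuth (2002) and Mourtada et al. (2021) for modified and truncated least squares.

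- **Restrictions on the output.** Shamir (2015) uses a rare input to prove lower bounds for linear predictors in agnostic regression. Vaškevičius and Zhivotovskiy (2023) study the resulting advantage of nonlinear predictors. Warmuth and Vishwanathan (2005) prove lower bounds for predictors in the span of the instances on Hadamard problems. In Theorem 3(a) the problem is noise-free and $f_\rho\in\mathcal H_{\mathcal K}$. For a universal kernel, membership in $\mathcal H_{\mathcal K}$ costs nothing, because $\bar f_{\mathbf z}$ can be approximated uniformly from that space. The loss comes from the location of the centers.

- **Random centers.** Rudi et al. (2015) give sufficient numbers of Nyström centers, and Chang et al. (2017) show that unlabeled data extend the range of optimal rates. Corollary 7(c) gives the necessary and sufficient number of independent centers over $\mathcal P_\beta$.

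- **Gaussian kernels.** Eberts and Steinwart (2013) obtain nearly optimal rates with a shrinking width, which Theorem 8 does not address. Lin and Reimherr (2025) prove minimax optimality of spectral algorithms with a fixed width. By Theorem 8(a), results of that kind cannot hold uniformly over all marginals without modifying the output. The change of variable in our proof is used for Gaussian interpolation by Platte and Driscoll (2005).

## 5. Conclusion

For strictly positive definite $C^2$ kernels, and for universal radial positive definite kernels in dimension at least three, the kernelized dictionary imposes a worst-case error of order at least $m^{-\beta}$ over $\mathcal P_\beta$. For Matérn kernels of order above $3/2$, this determines the exact minimax rate of dictionary estimators and shows that all of them are suboptimal in the hard regime. Projecting the output of KENReg restores the optimal rate in expectation.

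## Appendix A. Definitions and Auxiliary Estimates

**Definition 10** *For a class $\mathcal F$ of functions, $\mathcal N_2(\mathcal F,\epsilon)$ is the supremum, over all empirical measures $P$, of the number of $L^2(P)$ balls of radius $\epsilon$ needed to cover $\mathcal F$.*

We use the following special case of a result of Wu et al. (2007), which is also stated as Lemma 10 in Feng et al. (2016).

**Lemma 11** *Let $\mathcal F$ be a class of measurable functions with values in $[0,4]$. Suppose that $\log\mathcal N_2(\mathcal F,\epsilon)\le a\epsilon^{-p}$ for all $\epsilon>0$, where $0<p<2$. For $t>0$, with probability at least $1-e^{-t}$, every $g\in\mathcal F$ satisfies*
$$\mathbb Eg\le\frac2m\sum_{i=1}^mg(x_i)+C_p\Big(\big(a/m\big)^{2/(2+p)}+t/m\Big).$$

**Lemma 12** *Under Assumption 5, $\mathcal N(\lambda)\lesssim\lambda^{-p/2}$ for every marginal, including every empirical measure.*

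**Proof** For an empirical measure, the image of $B_1$ in $L^2$ contains a $j$-dimensional ball of radius $\sqrt{\omega_j}$. By volume, covering it at half that radius takes at least $2^j$ balls. Hence $\omega_j\lesssim j^{-2/p}$. This bound passes to any marginal, because empirical covariance operators converge almost surely in Hilbert–Schmidt norm. Summing $\min\{1,\omega_j/\lambda\}$ over $j$ proves the claim. ■

## Appendix B. Proof of the Lower Bounds in Theorem 3

### Step 1: Constructing a Differentiable Family of Measures

For $r\in(0,1)$ we define a set $S_r\subset\mathcal X$, called a *sheet*, and a probability measure $\sigma_r$ on it. Under (R), $S_r$ is the sphere $\{|x|=r\}$ and $\sigma_r$ is uniform. Under (S), $S_r$ is the single point $(r,0,\dots,0)$. Put $k_r=\mathcal K\sigma_r$, so that $\|k_r\|_{\mathcal K}\le1$. In this appendix, unmarked norms and inner products are those of $\mathcal H_{\mathcal K}$.

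**Lemma 13** *The functions $k_r$ are linearly independent, and $r\mapsto k_r$ is continuously differentiable in $\mathcal H_{\mathcal K}$. Every finite linear combination $f$ of these functions is constant on each sheet $S_q$, with value $\langle f,k_q\rangle$.*

**Proof** Under (S), independence is strict positive definiteness, and the last assertion is the reproducing property. Differentiability follows from the continuity of the mixed second derivative of $\mathcal K$ (Steinwart and Christmann, 2008, Lemma 4.34).

Under (R), a relation $\sum b_qk_q=0$ means that $\sum b_q\sigma_q$ annihilates $\mathcal H_{\mathcal K}$. By universality this measure is zero, so every $b_q$ vanishes. Each $k_r$ is radial and $\langle f,k_q\rangle=\int f\,d\sigma_q$, which gives the last assertion.

The map $\mathcal K\mu\mapsto\widehat\mu$ is an isometry into $L^2(\nu)$. It sends $k_r$ to $\Omega(r|\xi|)$, where $\Omega(t)=\Gamma(d/2)(2/t)^{d/2-1}J_{d/2-1}(t)$. We have
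$$|\Omega'(t)|=\Gamma(d/2)(2/t)^{d/2-1}|J_{d/2}(t)|\lesssim(1+t)^{(1-d)/2}.$$
Thus $|\partial_r\Omega(r|\xi|)|^2$ is bounded by a multiple of $(1+|\xi|)^{3-d}$, locally uniformly in $r>0$. Dominated convergence proves continuous differentiability. ■

### Step 2: Extrapolating from Two Nearby Sheets

**Lemma 14** *Let $Q\subset(0,1)$ be finite, and let $I\subset(0,1)\setminus Q$ be a nonempty open interval. There are distinct $t,r\in I$ and constants $C\ge1$ and $w_0\in(0,1/2]$ with the following property. For each $0<w\le w_0$, there are $r'\in I\setminus\{t,r\}$, a function $F\in\operatorname{span}\{k_q:0<q<1\}$, and a measure*
$$\mu=\sigma_t+\sum_{q\in Q\cup\{r,r'\}}b_q\sigma_q$$
*such that:*

*(i) $\|F\|\le C$, $F=\sqrt w$ on $S_{r'}$, and $F=0$ on $S_q$ for $q\in Q\cup\{r,t\}$;*

*(ii) $\mathcal K\mu=0$ on $S_q$ for $q\in Q\cup\{r,r'\}$;*

*(iii) $|b_q|\le C/\sqrt w$ for all $q$, and $|\int F\,d\mu|\ge1/C$.*

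**Proof** Let $P$ be the orthogonal projection onto $\{k_q:q\in Q\}^\perp$. Fix $t\in I$, and put
$$v=Pk_t,\qquad u(q)=Pk_q/\|Pk_q\|\quad(q\in I).$$
By Lemma 13, $u$ is a $C^1$ curve of linearly independent unit vectors. The function $\langle v,u(q)\rangle$ has a strict maximum at $q=t$, so it is not constant. Hence $\langle v,u'(q)\rangle\ne0$ on some open interval $J\subset I\setminus\{t\}$.

We claim that $v\notin\operatorname{span}\{u(r),u'(r)\}$ for some $r\in J$. Suppose otherwise, and let $\Pi$ be the projection onto $v^\perp$. Since $u(q)$ is not parallel to $v$, the vector $\Pi u(q)$ is nonzero and $\Pi u'(q)$ is a multiple of it for every $q\in J$. The direction of $\Pi u(q)$ is then constant on $J$. All these $u(q)$ lie in one plane, which contradicts their independence.

Fix such an $r$. For $r'>r$, write the component of $Pk_{r'}$ orthogonal to $u(r)$ as $\ell(r')e_{r'}$, with $\ell(r')>0$ and $\|e_{r'}\|=1$. The function $\ell$ is continuous. As $r'\downarrow r$, we have $\ell(r')\to0$ and $e_{r'}\to u'(r)/\|u'(r)\|$. Define
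$$\psi=v-\langle v,u(r)\rangle u(r)-\langle v,e_{r'}\rangle e_{r'} .$$
By the choice of $r$, both $|\langle v,e_{r'}\rangle|$ and $\|\psi\|$ are bounded away from zero for $r'$ in a small interval to the right of $r$. For every sufficiently small $w$, we can choose $r'$ in that interval with $\ell(r')=\sqrt w$.

The vector $\psi$ is $k_t$ minus its orthogonal projection onto $\operatorname{span}\{k_q:q\in Q\cup\{r,r'\}\}$. Thus $\psi=\mathcal K\mu$ for a measure of the stated form. By Lemma 13, property (ii) holds and $\psi=\|\psi\|^2$ on $S_t$.

By the same lemma, $e_{r'}$ vanishes on $S_q$ for $q\in Q\cup\{r\}$. It equals $\sqrt w$ on $S_{r'}$ and $\langle v,e_{r'}\rangle$ on $S_t$. Therefore
$$F=e_{r'}-\langle v,e_{r'}\rangle\,\psi/\|\psi\|^2$$
satisfies (i).

Finally, $0=\langle\psi,e_{r'}\rangle=\langle v,e_{r'}\rangle+b_{r'}\sqrt w$. This gives $|b_{r'}|\le1/\sqrt w$ and
$$\int F\,d\mu=b_{r'}\sqrt w=-\langle v,e_{r'}\rangle .$$
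The remaining sum $\sum_{q\in Q\cup\{r\}}b_qk_q=\psi-k_t-b_{r'}k_{r'}$ has norm at most $2+1/\sqrt w$. The vectors in this sum are independent and do not depend on $w$. Its coefficients are therefore $O(1/\sqrt w)$, which proves (iii). ■

### Step 3: Constructing a Distribution for One Sample Size

**Proof of Theorem 3(a)** Apply Lemma 14 with $Q=\emptyset$, $I=(0,1)$ and $w=w_0\delta/m$. Set
$$\rho_{\mathcal X}=w\sigma_t+\frac{1-w}2(\sigma_r+\sigma_{r'}),\qquad y=f_\rho(x)=RF(x),\qquad R=\frac{w^{(\beta-1)/2}}{C}.$$
Then $|y|\le R\sqrt w\le1$ almost surely. Testing the definition of $\mathcal A(\lambda)$ with $0$ and with $RF$ gives
$$\mathcal A(\lambda)\le\min\{R^2w,\lambda R^2C^2\}\le w^{\beta-1}\min\{w,\lambda\}\le\lambda^\beta .$$
So $\rho\in\mathcal P_\beta$. With probability at least $1-mw\ge1-\delta$, every sample point lies on $S_r\cup S_{r'}$, where $\mathcal K\mu$ vanishes. Moreover,
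$$\|d\mu/d\rho_{\mathcal X}\|_\rho^2\le1/w+4(b_r^2+b_{r'}^2)\le9C^2/w .$$
Lemma 1 now yields $\Delta_m\ge w^\beta/(9C^6)$. ■

To obtain the smooth version mentioned in Section 2.2, replace each $\sigma_q$, in both $\rho_{\mathcal X}$ and $\mu$, by a smooth probability density supported within distance $\epsilon$ of $S_q$. Call the new signed measure $\mu_\epsilon$, and take $f_\rho=RF/2$.

For small $\epsilon$ the three supports are disjoint and $|F|\le2\sqrt w$ on them. So $\rho\in\mathcal P_\beta$, and the norm of $d\mu_\epsilon/d\rho_{\mathcal X}$ is unchanged. As $\epsilon\to0$, $\mathcal K\mu_\epsilon$ tends to zero uniformly on the two heavy supports. Hence $|\int f\,d\mu_\epsilon|\le B\cdot o(1)$ for every expansion $f$ centered there with $\|\boldsymbol\alpha\|_1\le B$. The proof of Lemma 1 gives the same lower bound for these functions, with a smaller $c$.

### Step 4: Constructing One Distribution for Infinitely Many Sample Sizes

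**Proof of Theorem 3(b)** We add three sheets at each stage. Start with $G_0=0$, $I_1=(0,1)$ and $\pi_1=1$. At stage $j$, let $Q_j$ be the set of parameters already used. Assume that $I_j$ avoids $Q_j$ and that $|G_{j-1}|<1/2$ on $S_q$ for all $q\in I_j$.

Lemma 14, applied to $Q_j$ and $I_j$, provides $t_j,r_j$ and $C_j$. For an integer $m_j>m_{j-1}$ to be chosen below, put $w_j=2^{-j}/m_j$. We require that $w_j\le\pi_j$ and that $w_j$ be small enough for the lemma, which then provides $r_j'$, $F_j$ and $\mu_j$. Set
$$G_j=G_{j-1}+R_jF_j,\qquad |R_j|=2^{-j-1}w_j^{(\beta-1)/2}/C_j,$$
with the sign of $R_j$ chosen so that $|\int G_j\,d\mu_j|\ge|R_j|/C_j$.

Give weight $\pi_j$ to each of $\sigma_{r_j}$ and $\sigma_{r_j'}$, give weight $w_j$ to $\sigma_{t_j}$, and put $\pi_{j+1}=w_j/4$. Since $G_j=G_{j-1}$ on $S_{t_j}$, continuity provides a suitable interval $I_{j+1}$ close to $t_j$.

The stages after $j$ have total weight at most $3\sum_{i>j}\pi_i\le w_j$. The total weight $Z$ of all stages therefore lies in $[2,4]$. Dividing by $Z$ defines $\rho_{\mathcal X}$.

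Let $y=f_\rho(x)=\sum_jR_jF_j(x)$. On the sheets of the first $j$ stages this sum equals $G_j$, because all later terms vanish there. On the sheets of stage $j$ we have $|f_\rho|\le1/2+|R_j|\sqrt{w_j}\le1$.

Since $|F_j|\le C_j$ everywhere, $\|F_j\|_\rho^2\le(\pi_jw_j+C_j^2w_j)/Z\le C_j^2w_j$. Consequently,
$$\|R_jF_j\|_\rho\le2^{-j-1}w_j^{\beta/2},\qquad\|R_jF_j\|_{\mathcal K}\le2^{-j-1}w_j^{(\beta-1)/2}.$$
For $f=\sum_{j:\,w_j>\lambda}R_jF_j$, it follows that $\|f-f_\rho\|_\rho\le\lambda^{\beta/2}/2$ and $\|f\|_{\mathcal K}\le\lambda^{(\beta-1)/2}/2$. Hence $\rho\in\mathcal P_\beta$.

With probability at least $1-2m_jw_j/Z\ge1-2^{-j}$, the first $m_j$ inputs lie on the sheets indexed by $Q_j\cup\{r_j,r_j'\}$. By Lemma 14(iii),
$$\|d\mu_j/d\rho_{\mathcal X}\|_\rho^2\le C_j'/w_j,$$
where $C_j'$ depends only on $C_j$, $\pi_j$ and the earlier weights. On this event, Lemma 1 gives $\Delta_{m_j}\ge c_jm_j^{-\beta}$, with a constant $c_j>0$ determined before $m_j$ is chosen. Take $m_j$ so large that $\eta_{m_j}\le c_j$. The Borel–Cantelli lemma completes the proof. ■

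## Appendix C. Error Analysis and Exact Rates

Write $\mathcal E(f)=\mathbb E(y-f(x))^2$, so that $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\rho^2$.

### Step 1: Bounding the Error of the Ridge Estimator

**Proof of Proposition 4** Draw $n=m+1$ observations and minimize
$$\sum_{i\le n}(y_i-f(x_i))^2+m\lambda\|f\|_{\mathcal K}^2 .$$
Let $\mathbf G$ be their kernel matrix. Put $\mathbf H=\mathbf G(\mathbf G+m\lambda)^{-1}$ and $h_i=\mathbf H_{ii}$, and let $\mathbf r=(\mathbf I-\mathbf H)\mathbf y$ be the residual vector. Deleting the $i$th term gives a ridge estimator $g^{(i)}$ based on $m$ observations. The standard leave-one-out identity is
$$y_i-g^{(i)}(x_i)=r_i/(1-h_i).$$
Comparison with any fixed $f$, and Jensen's inequality for the concave function $S\mapsto\operatorname{tr}S(S+m\lambda)^{-1}$ of $S=\sum_i\mathcal K_{x_i}\otimes\mathcal K_{x_i}$, give respectively
$$\frac1n\mathbb E\|\mathbf r\|_2^2\le\mathcal E(f_\rho)+\mathcal A(\lambda),\qquad\frac1n\mathbb E\operatorname{tr}\mathbf H\le\sum_j\frac{\omega_j}{n\omega_j+m\lambda}\le\frac{\mathcal N(\lambda)}m. \tag{5}$$

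The projected loss $b_i=(y_i-\bar g^{(i)}(x_i))^2$ is at most $4$ and at most $r_i^2/(1-h_i)^2$. Hence
$$b_i\le(1-h_i)^2b_i+2h_ib_i\le r_i^2+8h_i .$$
Each $b_i$ has expectation $\mathbb E\,\mathcal E(\bar g_{\mathbf z,\lambda})$. Averaging and using (5) proves (2).

Now let $\lambda\ge1/m$. By concavity, $h_i\le\mathbf G_{ii}/(\mathbf G_{ii}+m\lambda)\le1/2$, so $(1-h_i)^{-2}\le1+6h_i$. Put $\mathbf v=(f_\rho(x_i))_{i\le n}$. Conditionally on the inputs,
$$\mathbb Er_i^2\le((\mathbf I-\mathbf H)\mathbf v)_i^2+V .$$
The first bound in (5), applied to noise-free labels, gives $\mathbb E\|(\mathbf I-\mathbf H)\mathbf v\|_2^2\le n\mathcal A(\lambda)$. Therefore
$$\frac6n\,\mathbb E\sum_ih_ir_i^2\le3\mathcal A(\lambda)+6V\mathcal N(\lambda)/m .$$
Adding the first bound in (5) proves (3). ■

### Step 2: Bounding the Error of KENReg on the Sample

Let $\|\cdot\|_m$ and $\langle\cdot,\cdot\rangle_m$ denote the empirical norm and inner product.

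**Proposition 15** *Under the assumptions of Theorem 6, the quantity $\mathcal J=\|f_{\mathbf z}-f_\rho\|_m^2+\lambda\|f_{\mathbf z}\|_{\mathcal K}^2$ satisfies $\mathbb E\mathcal J\lesssim\lambda^\beta$.*

**Proof** Put $\mathbf T=\mathbf K/m$, $\mathbf a=m\boldsymbol\alpha_{\mathbf z}$, $\mathbf v=(f_\rho(x_i))_{i\le m}$ and $\boldsymbol\xi=\mathbf y-\mathbf v$. The optimality condition for (1) reads
$$\mathbf a=(\mathbf T^2+\lambda^2)^{-1}\big(\mathbf T\mathbf v+\mathbf T\boldsymbol\xi-\lambda_1\mathbf u/2\big)$$
for some $\mathbf u\in[-1,1]^m$.

The quantity $\mathcal J$ is the squared empirical norm of the pair $(\mathbf T\mathbf a-\mathbf v,\ (\lambda\mathbf T)^{1/2}\mathbf a)$. Split this pair into the contributions of $\mathbf v$, $\boldsymbol\xi$ and $\mathbf u$. At an eigenvalue $t\ge0$ of $\mathbf T$, their squared multipliers are respectively
$$\frac{\lambda^4+\lambda t^3}{(t^2+\lambda^2)^2}\le\frac{2\lambda}{t+\lambda},\qquad\frac{t^4+\lambda t^3}{(t^2+\lambda^2)^2}\le\frac{2t}{t+\lambda},\qquad\frac{\lambda_1^2(t^2+\lambda t)}{4(t^2+\lambda^2)^2}\le\frac{\lambda_1^2}{\lambda^2}.$$
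Given the inputs, the entries of $\boldsymbol\xi$ are independent and centered, with variance at most one. Hence
$$\mathbb E[\mathcal J\mid x_1,\dots,x_m]\le6\langle\mathbf v,\lambda(\mathbf T+\lambda)^{-1}\mathbf v\rangle_m+\frac6m\operatorname{tr}\mathbf T(\mathbf T+\lambda)^{-1}+\frac{3\lambda_1^2}{\lambda^2}.$$
The inner product equals $\min_f\{\|f-f_\rho\|_m^2+\lambda\|f\|_{\mathcal K}^2\}$, so its expectation is at most $\mathcal A(\lambda)\le\lambda^\beta$. By Lemma 12, the second term is $\lesssim\lambda^{-p/2}/m=\lambda^\beta$. The third term is at most $3\lambda^\beta$. ■

### Step 3: Deriving the Generalization Bound

**Proof of Theorem 6** For $j\ge0$, put $R_j^2=2^j\lambda^{\beta-1}$ and
$$\mathcal F_j=\{(\bar f-f_\rho)^2:\|f\|_{\mathcal K}\le R_j\}.$$
These functions take values in $[0,4]$ and are $4$-Lipschitz in the value of $f$. So $\log\mathcal N_2(\mathcal F_j,\epsilon)\lesssim R_j^p\epsilon^{-p}$. Since $1/m=\lambda^{\beta+p/2}\le\lambda^\beta$, we have
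$$(R_j^p/m)^{2/(2+p)}=2^{jp/(2+p)}\lambda^\beta .$$
Apply Lemma 11 to $\mathcal F_j$ with $t+j+1$ in place of $t$, and take a union bound. With probability at least $1-e^{-t}$, for all $j$ and all $\|f\|_{\mathcal K}\le R_j$,
$$\|\bar f-f_\rho\|_\rho^2-2\|\bar f-f_\rho\|_m^2\le C\big(2^{jp/(2+p)}+j+1+t\big)\lambda^\beta .$$
For a given $f$, take the smallest such $j$. Then $\lambda\|f\|_{\mathcal K}^2\ge(2^j-1)\lambda^\beta/2$, and this absorbs the terms that grow with $j$. As $\|\bar f-f_\rho\|_m\le\|f-f_\rho\|_m$, on the same event
$$\|\bar f_{\mathbf z}-f_\rho\|_\rho^2-2\mathcal J\le C'(1+t)\lambda^\beta .$$
Integrating over $t$ and applying Proposition 15 proves the theorem. ■

### Step 4: Matching the Upper and Lower Bounds

**Proof of Corollary 7** The space $\mathcal H_{\mathcal K}$ is $W_2^s(\mathcal X)$ with an equivalent norm. Its unit ball has metric entropy $O(\epsilon^{-d/s})$ in the supremum norm (Birman and Solomjak, 1967). So Assumption 5 holds with $p=d/s$.

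We recall the classical lower bound for arbitrary estimators. Let the marginal be uniform and let $h\asymp m^{-1/(2\beta s+d)}$. Take order $h^{-d}$ disjoint translates of a smooth bump scaled to width $h$ and height $ch^{\beta s}$, and let $f_\rho$ be any signed sum of them. Then
$$\|f_\rho\|_\rho^2\lesssim c^2h^{2\beta s},\qquad\|f_\rho\|_{\mathcal K}^2\lesssim c^2h^{2\beta s-2s},$$
where the second bound follows by interpolation between integer orders. For small $c$ this gives $\mathcal A(\lambda)\le h^{2\beta s}\min\{1,\lambda h^{-2s}\}\le\lambda^\beta$.

Let $y\in\{-1,1\}$ have conditional mean $f_\rho(x)$. Changing one sign changes the law of the sample by a Kullback–Leibler divergence $\lesssim c^2mh^{2\beta s+d}\lesssim c^2$. Assouad's lemma (Tsybakov, 2009, Chapter 2) gives a minimax error $\gtrsim h^{2\beta s}\asymp m^{-2\beta/(2\beta+p)}$. Unlabeled data do not affect this argument, because the marginal is fixed. Replacing $\beta s$ by $\gamma$ gives the lower bound over $\mathcal G_\gamma$ in the last row of Table 1.

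Part (b) now follows from Theorem 6. The lower bounds in (a) and (c) follow by also applying Theorem 3(a) with $\delta=1/2$, to $m$ and $M$ centers respectively. The upper bound in (a) is (3) with $V=1$ and $\lambda=\max\{1/m,m^{-2/(2\beta+p)}\}$, together with Lemma 12.

For the upper bound in (c), label the $M$ additional points by $\bar f_{\mathbf z}$ from Theorem 6. Let $g$ be the ridge estimator for these labels with parameter $1/M$. Conditionally on $\mathbf z$, inequality (3) applies with $V=0$ and gives
$$\mathbb E\big[\|g-\bar f_{\mathbf z}\|_\rho^2\mid\mathbf z\big]\le8\|\bar f_{\mathbf z}-f_\rho\|_\rho^2+8\mathcal A(1/M).$$
The triangle inequality completes the proof. ■

## Appendix D. Proofs of Theorems 8 and 9

**Proof of Theorem 8** (a) Identify $t\in[-1,1]$ with the point $(t,0,\dots,0)$. For an integer $k\ge2$, put $a=1/(4k)$ and $t_j=ja$ for $0\le j<k$. On this axis, every combination $f$ of the sections $\mathcal K_{t_j}$ has the form
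$$f(t)=e^{-t^2/(2\tau^2)}P(q(t)),\qquad q(t)=e^{at/\tau^2},$$
where $P$ is a polynomial of degree less than $k$. Lagrange interpolation gives $f(1)=\sum_j\ell_jf(t_j)$, with
$$\ell_j=e^{(t_j^2-1)/(2\tau^2)}\prod_{l\ne j}\frac{q(1)-q(t_l)}{q(t_j)-q(t_l)}.$$
Since $q$ is increasing and convex, each factor in the product has absolute value at least $(1-t_l)/|t_j-t_l|\ge3$. We can therefore choose $k\lesssim\log m$ so that $\Lambda=\sum_j|\ell_j|\ge\sqrt m$.

Put $w=1/(2m)$ and
$$\mu=\sum_j\ell_j\delta_{t_j}-\delta_1,\qquad\rho_{\mathcal X}=\frac{1-w}\Lambda\sum_j|\ell_j|\delta_{t_j}+w\delta_1 .$$
Then $\mathcal K\mu(t_j)=0$ for every $j$. Using disjoint smooth bumps of radius $a/3$, choose $f_\rho$ in the unit ball of $C^\gamma(\mathcal X)$ with $f_\rho(t_j)=ca^\gamma\operatorname{sgn}\ell_j$ and $f_\rho(1)=0$. Let $y=f_\rho(x)$. With probability at least $1/2$ the point $1$ is not sampled, and Lemma 1 gives
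$$\Delta_m\ge\frac{c^2a^{2\gamma}\Lambda^2}{2\Lambda^2+2m}\ge\frac{c^2a^{2\gamma}}4\gtrsim(\log m)^{-2\gamma}.$$

(b) and (c). We have $\mathcal K(x,x')=\sum_{\mathbf n}\phi_{\mathbf n}(x)\phi_{\mathbf n}(x')$, where $\mathbf n$ runs over multi-indices and
$$\phi_{\mathbf n}(x)=e^{-|x|^2/(2\tau^2)}\,x^{\mathbf n}\big/\big(\tau^{|\mathbf n|}\sqrt{\mathbf n!}\big).$$
By Jackson's theorem, some polynomial $P$ of total degree at most $k$ approximates $e^{|x|^2/(2\tau^2)}f_\rho$ uniformly on $\mathcal X$ with error $\lesssim k^{-\gamma}$. In particular $P$ is bounded on $\mathcal X$. Expanding it in Chebyshev polynomials shows that the absolute sum of its monomial coefficients is at most exponential in $k$. Thus $f=e^{-|x|^2/(2\tau^2)}P$ satisfies $\|f\|_{\mathcal K}^2\le C^kk!$. With $\lambda=k^{-2k}$ we obtain $\mathcal A(\lambda)\lesssim k^{-2\gamma}$.

Next, split the expansion of $\mathcal K$ at degree $3k$. The first part has rank at most $(3k+1)^d$. The integral operator of the second part has trace at most
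$$\sum_{j>3k}(d/\tau^2)^j/j!\lesssim k^{-2k}=\lambda .$$
Hence $\mathcal N(\lambda)\lesssim k^d$ for every marginal.

Part (c) follows from (2) with $k=\lceil m^{1/(2\gamma+d)}\rceil$. Part (b) follows from (3) with the largest $k$ such that $k^{2k}\le m$, which satisfies $k\asymp\log m/\log\log m$. ■

**Proof of Theorem 9** Let the input space consist of blocks $\{u_j,v_j\}$ for $j\ge0$. Put
$$\rho_{\mathcal X}(u_j)=c\,2^{-j\beta},\qquad\rho_{\mathcal X}(v_j)=c\,2^{-j\theta},$$
where $c\le1/2$ normalizes the total mass. Let $y=1$ at every $u_j$ and $y=0$ at every $v_j$. The kernel vanishes between different blocks, and on block $j$ it is
$$\mathcal K(x,x')=\frac{c\,2^{-j-1}A_{xx'}}{\sqrt{\rho_{\mathcal X}(x)\rho_{\mathcal X}(x')}},\qquad A=\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$
This kernel is positive semidefinite and bounded by one.

In the orthonormal basis of normalized indicators, $L_{\mathcal K}$ acts on block $j$ as $c\,2^{-j-1}A$. Its eigenvalues there are $c\,2^{-j-1}$ and $3c\,2^{-j-1}$. For $x$ in block $j$, the sum in (4) is at most $(3c\,2^{-j-1})^\theta/\rho_{\mathcal X}(x)$, which is bounded.

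Approximating $f_\rho$ by its restriction to the blocks with $2^{-j}>\lambda$ gives
$$\mathcal A(\lambda)\lesssim\sum_{2^{-j}\le\lambda}2^{-j\beta}+\lambda\sum_{2^{-j}>\lambda}2^{j(1-\beta)}\lesssim\lambda^\beta .$$
Also $\mathcal N(\lambda)\lesssim1+\log(1/\lambda)$ for $\lambda\le1$. So (2) proves the bound for the projected estimator.

For the lower bound, take the smallest $j$ with $2^{-j\theta}\le\delta/m$. With probability at least $1-\delta$, the point $v_j$ is not sampled. In the orthonormal basis of block $j$, every dictionary function is then a multiple of $(2,1)$, while $f_\rho$ has coordinates $(\sqrt{c\,2^{-j\beta}},0)$. Hence
$$\Delta_m\ge c\,2^{-j\beta}/5\gtrsim(\delta/m)^{\beta/\theta}.$$
This proves the theorem. ■

The last bound is unchanged if $f_\rho$ is replaced by its restriction to block $j$. That restriction equals $L_{\mathcal K}^{\beta/2}g$ with $\|g\|_\rho$ bounded independently of $j$. So the worst-case lower bound also holds under the source condition of Fischer and Steinwart (2020), with the kernel and the marginal fixed.
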